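\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand\lang{\mathcal{L}}
\newcommand\CHC{\mathcal{S}}
\newcommand\cl{\mathrm{cl}}
\newcommand\poly{\mathrm{poly}}
\newcommand\core{\mathrm{core}}
\newcommand\New{\mathrm{New}}
\newcommand\false{\mathit{false}}
\newcommand\imp{\Rightarrow}
\newcommand\seq[1]{\widetilde{#1}}
\newcommand\Mul{\mathit{Mul}}
\newcommand\Sq{\mathit{Sq}}
\newcommand\Ch{\mathit{Ch}}
\allowdisplaybreaks

\title{The Existence of CSTP-Models for Horn Clauses over Words\\ Is 2EXPTIME-Complete}
\author{Claude}
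\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kobayashi, Sato, Shinohara, and Yoshinaka proved that one can decide whether constrained Horn clauses over words have a model given by conjunctive solvable tuple patterns (CSTPs). Their proof gives no bound on the running time. We show that the problem is 2EXPTIME-complete over every fixed alphabet with at least two letters, with or without the reverse operation, and that predicates of arity two suffice for hardness. We also extend decidability to models in which each predicate is a union of at most $d$ CSTPs. With $d$ given in unary, this problem is N2EXPTIME-complete, and it is hard already for $d=2$. The upper bounds rest on a theorem about words: a nonempty $k$-ary CSTP whose conjuncts have size at most $L\ge2$ contains a tuple of length at most $L^{2^{\poly(k)}}$, however many conjuncts it has.
\end{abstract}

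\section{Introduction}
\label{sec:intro}

\subsection{Background}
A verifier for list-manipulating programs must find a relation between the arguments and the result of each recursive function. Take the following OCaml function.
\begin{quote}
\begin{verbatim}
let rec common l1 l2 = match l1, l2 with
  x::r1, y::r2 when x=y -> x::(common r1 r2) | _ -> []
\end{verbatim}
\end{quote}
Its result is a prefix of both arguments. If lists are read as words, this invariant is the \emph{tuple pattern} $(zx,zy,z)$. The requirements that an invariant be inductive and imply the assertions of a program form a system of constrained Horn clauses (CHCs) over words.

Kobayashi, Sato, Shinohara, and Yoshinaka~\cite{KSSY} introduced \emph{solvable} tuple patterns (STPs) and their conjunctions (CSTPs) for this task. Their main theorem \cite[Theorem~5.1]{KSSY} says that it is decidable whether a system of CHCs over words has a model consisting of CSTPs. The procedure computes the least CSTP containing the samples collected so far, adds a counterexample to its inductiveness, and repeats. Termination is proved by a well-founded ordering, which gives no time bound.

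Some of the growth in this process is unavoidable. Consider the clause $N_0(aa)$ together with the following clauses, for $i=0,1,\ldots$ up to some bound:
\begin{equation}
\label{eq:square}
\Mul_i(\epsilon,\epsilon).\qquad N_i(y)\imp \Mul_i(a,y).\qquad N_i(x)\land \Mul_i(x,y)\imp N_{i+1}(y).
\end{equation}
A CSTP that contains $(\epsilon,\epsilon)$ and $(a,a^m)$ contains every $(a^j,a^{jm})$ (Lemma~\ref{lem:forced}). Hence $N_i$ contains a word of length $2^{2^i}$ in every CSTP-model, although the clauses themselves derive no word longer than $aa$.

The difficulty is to show that nothing worse happens. Each counterexample solves word equations whose size depends on the earlier counterexamples. The general bound on shortest solutions is doubly exponential in that size~\cite{Pla,Jez}, so iterating it gives no elementary bound. Moreover, the number of variables is not controlled by the input: a CSTP may have very many conjuncts, and each has variables of its own.

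\subsection{Our Approach}
We prove that a nonempty CSTP contains a tuple whose length is polynomial in the size of its largest conjunct. The degree depends only on the arity. The reason is that, in a shortest tuple, the long variables of all the conjuncts together can begin and end in only a few ways, up to small shifts. Solvability is essential here, since it allows these beginnings to be counted by a rank argument. Once there are few of them, all the long variables can be shortened simultaneously.

Next, the size of the conjuncts is controlled by a few samples, namely any whose length vectors span the affine hull of all the length vectors. That hull grows only polynomially often, so the samples stay of doubly exponential length. We never list the conjuncts. We compute only the tuples of prescribed lengths in their intersection.

For the lower bounds, we use \eqref{eq:square} to address the cells of a doubly exponential computation. The addresses are placed on a parabola, where each can be excluded by its own STP.

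\subsection{Contributions and the Organization of This Paper}
The following results hold over every fixed alphabet with at least two letters, with or without reverse.
\begin{itemize}
\item The existence of a CSTP-model is 2EXPTIME-complete, even for predicates of arity at most two (Theorem~\ref{th:main}).
\item The existence of a model made of unions of at most $d$ CSTPs, with $d$ in unary, is N2EXPTIME-complete, even for $d=2$ (Theorem~\ref{th:union}). Disjunctions are listed as future work in~\cite{KSSY}.
\item The length of a shortest tuple in a CSTP has a bound that is independent of the number of conjuncts (Theorem~\ref{th:short}).
\end{itemize}
Here 2EXPTIME and N2EXPTIME denote deterministic and nondeterministic time $2^{2^{\poly(n)}}$.

Section~\ref{sec:stp} recalls STPs. Section~\ref{sec:cstp} presents the two properties of CSTPs that we need, and Section~\ref{sec:chc} proves the complexity results. Section~\ref{sec:rel} discusses related work, and Section~\ref{sec:conc} concludes. The Appendix proves Theorem~\ref{th:short}.

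\section{Solvable Tuple Patterns}
\label{sec:stp}

\subsection{Tuple Patterns and Solvability}
Fix a finite or countably infinite alphabet $\Sigma$ containing distinct letters $a,b$. A \emph{literal} is a variable $z$ or its reverse $z^R$. A \emph{pattern} is a string of letters and literals. A \emph{tuple pattern} $t=(p_1,\ldots,p_k)$, with $k\ge1$, has size $\#t=k+\sum_i|p_i|$. Its language $\lang(t)$ consists of the tuples $\sigma(t)$, where $\sigma$ substitutes possibly empty words for the variables. The \emph{length vector} of a tuple of words lists the lengths of its components, and its \emph{length} is their sum.

A \emph{move} acts on a tuple of words or patterns. It removes, from a specified end of a specified component, either a specified letter, or a copy of another specified component, or a reversed copy of that component. It \emph{fails} if that string is not there.

\begin{definition}[\cite{KSSY}]
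A \emph{reduction} of $t$ is a sequence of moves, each removing a nonempty pattern, that turns $t$ into a tuple whose nonempty components are literals of distinct variables. A tuple pattern with a reduction is an \emph{STP}. A \emph{CSTP} is a finite conjunction of STPs of the same arity, and its language is the intersection of their languages.
\end{definition}

This is the definition of \cite[Sections~3.1 and~4.1]{KSSY}, except that we keep empty components instead of deleting them. The variant without reverse omits the literals $z^R$ and the moves that remove reversed copies. All our arguments apply to both variants. We often identify a CSTP with its language. The empty set is the CSTP $(a,\epsilon,\ldots,\epsilon)\land(\epsilon,\ldots,\epsilon)$.

\begin{example}
\label{ex:eq}
If $U$ is a pattern over distinct variables $\seq x$, then $(\seq x,U)$ is an STP, since the symbols of $U$ can be removed one by one. Thus the CSTP $(\seq x,U)\land(\seq x,V)$ expresses the equation $U=V$, using one extra component.\qed
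\end{example}

\subsection{Basic Properties}
A $k$-ary STP has at most $k$ variables. Moves commute with substitutions and can be undone. Hence, for a reduction $\pi$ of $t$,
\begin{equation}
\label{eq:member}
w\in\lang(t)\iff \text{$\pi$ succeeds on $w$ and leaves empty the components that it leaves empty in $t$.}
\end{equation}
Solvability is preserved when a variable $z$ is replaced by a word, or by $\alpha z\beta$ for words $\alpha,\beta$: skip the moves that now remove nothing, and remove the new letters at the end. All bounds on coefficients below refer to absolute values.

\begin{lemma}
\label{lem:coord}
Let $t$ be a $k$-ary STP with $\#t\le L$, where $L\ge2$.
\begin{enumerate}
\item For every initial part $\pi$ of a reduction of $t$, there is a tuple pattern $\theta(y_1,\ldots,y_k)$ of size at most $3k^2L$ such that $\pi$ turns $w$ into $y$ if and only if $w=\theta(y)$.
\item For every variable $z$ of $t$, there is an affine form $f_z$ with integer coefficients at most $L^{O(k)}$ that maps the length vector of $\sigma(t)$ to $|\sigma(z)|$, for every $\sigma$.
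\end{enumerate}
\end{lemma}
\begin{proof}
Obtain $\theta$ by undoing $\pi$, and let $A_{ij}$ count the occurrences of $y_j$ and $y_j^R$ in its $i$-th component. Initially $A$ is the identity matrix. A move that removes a copy of component $i$ from component $j$ adds column $j$ to column $i$, so $\det A=1$. We have $t=\theta(t')$ for the current tuple pattern $t'$. Thus $\theta$ has at most $L$ letters, and column $i$ has entries at most $L$ whenever the $i$-th component of $t'$ is nonempty. This is the case just after every change to that column, which proves (1). For (2), take the whole reduction and invert $A$ by Cramer's rule, noting that $k\le L$.
\end{proof}

\begin{lemma}
\label{lem:forced}
Let $\gamma$ be a CSTP.
\begin{enumerate}
\item If $\gamma$ contains a tuple $w$ over one letter and a tuple in which that letter does not occur, then it contains $(w_1^j,\ldots,w_k^j)$ for all $j\ge0$.
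\item If $\gamma$ contains two tuples over $\{a\}$ whose length vectors have an integral midpoint, then it contains the tuple over $\{a\}$ with that length vector.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider one conjunct $t$. In (1), $t$ has no letters, so we may raise the value of every variable to the power $j$. In (2), the only possible letter of $t$ is $a$. At the midpoint, $f_z$ is an integer and is the mean of the two lengths of $z$. Give $z$ that length.
\end{proof}

\section{Short Tuples and Least CSTPs}
\label{sec:cstp}

\subsection{Short Tuples}
The following is our main tool. Its proof is in the Appendix.

\begin{theorem}[short tuples]
\label{th:short}
There is a polynomial $p$ such that, for all $k\ge1$ and $L\ge2$, every nonempty $k$-ary CSTP whose conjuncts have size at most $L$ contains a tuple of length at most $L^{2^{p(k)}}$.
\end{theorem}

\subsection{Least CSTPs}
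For a finite set $M$ of $k$-tuples, let $\|M\|$ be the sum of their lengths, and let $\cl(M)$ be the intersection of all STPs containing $M$. In particular, $\cl(\emptyset)=\emptyset$. A \emph{basis} of $M$ is a subset whose length vectors form an affine basis of the affine hull of the length vectors of $M$. It has at most $k+1$ elements.

The \emph{slice} of a set at $\ell\in\mathbb N^k$ consists of its tuples with length vector $\ell$. An \emph{equality system} for $\ell$ is either $\false$ or a conjunction of conditions, each saying that two positions carry the same letter or that a position carries a given letter. By~\eqref{eq:member}, every slice of an STP is defined by an equality system.

That $\cl(M)$ is a CSTP is \cite[Theorem~3.3]{KSSY}. We need a quantitative version.

\begin{lemma}
\label{lem:closure}
Let $M\ne\emptyset$ have a basis $M_0$.
\begin{enumerate}
\item $\cl(M)$ is a CSTP whose conjuncts have size at most $k+\|M_0\|$.
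\item If $T\ge2$ bounds $\|M_0\|$ and the entries of $\ell$, then an equality system for the slice of $\cl(M)$ at $\ell$ is computable in time polynomial in $\|M\|$ and $T^{k^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a sequence $\pi$ of moves \emph{valid} if it succeeds on all tuples of $M$ and each move removes a nonempty word from at least one of them. A component is \emph{dead} after $\pi$ if it is then empty in all tuples of $M$. Define $t_\pi$ by undoing $\pi$, starting from $\epsilon$ in the dead components and distinct variables in the others. Then $M\subseteq\lang(t_\pi)$, and $\pi$ is a reduction of $t_\pi$.

Let $t$ be any STP containing $M$. From a reduction of $t$, delete the moves that remove a copy of a dead component. The result is a valid sequence $\pi$. Valid moves never alter a dead component, so on tuples of $\lang(t_\pi)$ the deleted moves would remove $\epsilon$. By~\eqref{eq:member}, $\lang(t_\pi)\subseteq\lang(t)$. Therefore $\cl(M)=\bigcap_\pi\lang(t_\pi)$.

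After $\pi$, each component is an interval of the original component, and the endpoints are affine functions of the original length vector. Thus the intervals for $M_0$ determine those for $M$. In particular, every variable of $t_\pi$ has a nonempty value in some tuple of $M_0$. This gives $\#t_\pi\le k+\|M_0\|$ and leaves only finitely many $t_\pi$, proving (1).

For (2), let the \emph{configuration} of $\pi$ consist of its intervals for the tuples of $M_0$ and for the length vector $\ell$. There are at most $(T+1)^{2k(k+2)}$ configurations. A configuration determines the dead components, the moves that keep the sequence valid, and the configurations that these moves produce. Explore the reachable configurations. Return $\false$ if a valid move would give an interval of negative length for $\ell$, or if a dead component has a nonempty interval for $\ell$. Otherwise, return the equalities between positions and letters required by all the explored moves. By~\eqref{eq:member}, they define the slice.
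\end{proof}

\section{The Complexity of Solving CHCs over Words}
\label{sec:chc}

\subsection{Constrained Horn Clauses over Words}
As in~\cite{KSSY}, a \emph{CHC over words} is a universally quantified implication
\[P_1(\seq y_1)\land\cdots\land P_m(\seq y_m)\land\varphi\imp \mathit{Head}.\]
The head is an atom $P(\seq x)$ in a \emph{definite clause} and is $\false$ in a \emph{goal clause}. Predicates have positive arity. The constraint $\varphi$ is built by $\land$ and $\lor$ from conditions $\seq U\in\lang(t)$ and $\seq U\notin\lang(t)$, where $\seq U$ is a tuple of patterns and $t$ is an STP. Taking $t=(x,x)$ gives equations and disequations. We may assume that the arguments of each atom are distinct variables, as other arguments abbreviate equations.

A \emph{CSTP-model} of a finite system $\CHC$ of CHCs interprets each predicate by a CSTP so that all clauses hold. A \emph{$d$-CSTP-model} uses unions of at most $d$ CSTPs.

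\begin{theorem}
\label{th:main}
Deciding whether a system of CHCs over words has a CSTP-model is 2EXPTIME-complete. Hardness holds even if all predicates have arity at most two and all constraints are conjunctions of equations.
\end{theorem}

\begin{theorem}
\label{th:union}
Given a system of CHCs over words and $d\ge1$ in unary, deciding whether the system has a $d$-CSTP-model is N2EXPTIME-complete. Hardness holds even for $d=2$ and predicates of arity at most four.
\end{theorem}

\begin{remark}
Some bound on $d$ is necessary. Describe the run of a deterministic two-counter machine by one binary predicate per state, and forbid the rejecting state by a goal clause. If the machine accepts, its finitely many configurations form a model that is a finite union of STPs. If it rejects, there is no model. These two sets of machines are recursively inseparable, so the problem for arbitrary finite unions is undecidable.\qed
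\end{remark}

\subsection{Upper Bounds}
We treat both theorems together. Let $n$ be $d$ plus the size of $\CHC$. The algorithm keeps finite sets $M_{P,1},\ldots,M_{P,d}$ for each predicate $P$, with a basis of each. Its current interpretation of $P$ is $\bigcup_i\cl(M_{P,i})$. Let $L$ be $n$ plus the total length of all the bases.

\begin{lemma}[short counterexamples]
\label{lem:cex}
There is a bound $T=L^{2^{\poly(n)}}$ such that every clause violated by the current interpretation is violated by a valuation of total length at most $T$. One can find such a valuation, or establish that there is none, in time polynomial in $T^{\poly(n)}$ and $\sum\|M_{P,i}\|$.
\end{lemma}
\begin{proof}
A violating valuation satisfies $\poly(n)$ conditions that together imply the violation:
\begin{itemize}
\item membership in one closure for each body atom;
\item some of the conditions occurring in $\varphi$;
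\item for each nonempty closure of the head predicate, non-membership in one of its conjuncts.
\end{itemize}
All the STPs involved have size at most $L$, by Lemma~\ref{lem:closure}.

Replace each membership from $\varphi$ by equations with fresh variables. Next consider a condition $\seq U\notin\lang(t)$. By~\eqref{eq:member}, an initial part of a reduction of $t$ turns the value of $\seq U$ into a tuple $y$ such that either the next move fails, or the reduction is over and some $y_j$ is wrongly nonempty. Write $\seq U=\theta(y)$ by Lemma~\ref{lem:coord}. Express nonemptiness as $y_j=cr$. Express that $u$ is not a prefix of $v$ either as $u=vcr$ or as $u=rcr'\land v=rc'r''$, and treat suffixes symmetrically. Here $r,r',r''$ are fresh variables, while the case and the letters $c\ne c'$ are read off the valuation.

We now have $\poly(n)$ variables, subject to $\poly(n)$ equations and memberships in closures. Use Example~\ref{ex:eq} for the equations, and pad every conjunct with fresh variables in the components it does not concern. The result is a nonempty CSTP of arity $\poly(n)$, with conjuncts of size $\poly(n)L$, all of whose tuples give violations. Theorem~\ref{th:short} yields the bound $T$.

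To search, try all assignments of lengths of total at most $T$ to the variables of the clause. Each membership becomes an equality system, by Lemma~\ref{lem:closure}. Try all choices of a closure for each body atom, of a set of conditions of $\varphi$ that makes it true, and of a failing equality in each negated system other than $\false$. What remains are equalities and $m\le\poly(n)$ disequalities between positions and letters. Merge the classes forced by the equalities, rejecting if two different letters merge. At most $2m$ classes occur in disequalities. For those without a letter, try all assignments from a fixed set of $\min(|\Sigma|,2m)$ letters, which is sufficient. Give the remaining free classes the letter $a$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:main} and~\ref{th:union}]
Start with all $M_{P,i}$ empty. While some definite clause is violated, find a short counterexample by Lemma~\ref{lem:cex}. Let $P(w)$ be its head, guess $i\le d$, and add $w$ to $M_{P,i}$. Add it to the basis too if it enlarges the affine hull. When the loop ends, accept if no goal clause is violated. For $d=1$ this algorithm is deterministic.

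An accepting run has constructed a model. Conversely, fix a $d$-CSTP-model, and suppose each $\cl(M_{P,i})$ is contained in the $i$-th disjunct for $P$. Then the new tuple $w$ belongs to one of these disjuncts, and guessing that one preserves the containment. Goal clauses remain true when predicates shrink, so this run accepts if it terminates.

The bases grow at most $n^2(n+1)$ times in total. Only then does $L$ change, and its new value is at most $L+T\le L^{2^{\poly(n)}}$. Hence $T$ never exceeds some $T_*=2^{2^{\poly(n)}}$. Each iteration strictly enlarges a slice of some $\cl(M_{P,i})$ at a vector with entries at most $T_*$. Such a slice is defined by an equality system on at most $nT_*$ positions. Once it is nonempty, every enlargement increases the number of classes of positions without a prescribed letter. There are therefore at most $n^2(T_*+1)^n(nT_*+1)$ iterations. By Lemma~\ref{lem:cex}, the total time is $2^{2^{\poly(n)}}$.
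\end{proof}

\subsection{Lower Bounds}
\begin{proof}[Proof of hardness in Theorem~\ref{th:main}]
Take a deterministic one-tape machine for a language in 2EXPTIME. Its input, with an end marker, occupies cells $1,\ldots,\nu$. Choose $s$, polynomial in $\nu$, such that $B=2^{2^s}\ge\nu+3$ and the machine halts within $B-3$ steps. We may assume that it starts on cell $1$, never visits cell $0$, and accepts by staying on cell $1$ with a fixed pair $\mathit{acc}$ of state and symbol.

Write the successive configurations as rows of length $B$, repeating the halting one, and concatenate the rows into $c_0c_1c_2\cdots$. The head never visits the first or last cell of a row. So, for a local rule $f$,
\[c_{j+B+1}=f(c_j,c_{j+1},c_{j+2})\qquad(j\ge0),\]
and $c_j$ is the blank $\sqcup$ for $\nu<j\le B$. Put $J=B^2+1$ and $H=J^2$. The machine accepts if and only if $c_J=\mathit{acc}$.

We identify $j$ with $a^j$ and restrict every variable $v$ of a clause by $va=av$. Addition is concatenation, and an inequality is an equation with an extra variable. Include $N_0(2)$ and the clauses \eqref{eq:square} for $i\le s+1$. In the clauses below, $B$, $B^2$, and $B^4$ stand for variables constrained by extra body atoms $N_s$, $N_{s+1}$, and $N_{s+2}$. Thus $J$ and $H=B^4+2B^2+1$ are short terms. There is a predicate $T_c$ for each cell content $c$.
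\begin{align}
&\Sq(0,H).\qquad \Sq(j,q)\land j<B\imp\Sq(j+1,\,q+2j+1).\label{c:sq}\\
&\Sq(i,q)\imp T_{c_i}(i,q).\qquad(0\le i\le\nu)\\
&\Sq(j,q)\land\nu<j\le B\imp T_{\sqcup}(j,q).\label{c:blank}\\
&T_c(j,q)\land T_{c'}(j+1,\,q+2j+1)\land T_{c''}(j+2,\,q+4j+4)\land\Mul_s(j+1,y)\notag\\
&\qquad{}\land j+B+1\le J\imp T_{f(c,c',c'')}(j+B+1,\;q+2j+1+2y+B^2).\label{c:step}\\
&T_c(J,2H)\imp\false.\qquad(c\ne\mathit{acc})\label{c:goal}
\end{align}
This system has polynomial size.

Suppose it has a CSTP-model. By Lemma~\ref{lem:forced}(1) and induction on $i$, the model contains $N_i(2^{2^i})$ and all $\Mul_i(j,j2^{2^i})$. By induction on $j$, it contains $T_{c_j}(j,H+j^2)$ for all $j\le J$. Thus \eqref{c:goal} gives $c_J=\mathit{acc}$.

Conversely, suppose $c_J=\mathit{acc}$. Interpret $N_i$ by $(a^{2^{2^i}})$, interpret $\Mul_i$ by $(x,x^{2^{2^i}})$, and interpret $T_c$ by
\[\bigwedge_{u=0}^{J}\bigl(x,\;x^{2u}\,a^{H-u^2+[c_u\ne c]}\,z\bigr),\]
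where $[\cdot]$ is $1$ or $0$ according to the truth of the condition. Interpret $\Sq$ in the same way, without the bracket. For $j\le J$, put $\delta=q-H-j^2$. The $u$-th conjunct says that $\delta+(j-u)^2\ge[c_u\ne c]$. Hence
\[T_c(j,q)\iff\delta\ge[c_j\ne c],\qquad\Sq(j,q)\iff\delta\ge0.\]
In each of \eqref{c:sq}--\eqref{c:step}, all the $\Sq$- and $T$-atoms have first argument at most $J$ and the same value of $\delta$. If the body holds, then $\delta\ge0$. For $\delta\ge1$ the head holds automatically. For $\delta=0$ the body names the true cell contents, and therefore so does the head. Finally, \eqref{c:goal} holds because there $\delta=0$.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{th:union}]
For a language in N2EXPTIME, let the machine above be a deterministic verifier, and let the $c_j$ with $\nu<j\le B$ be guessed bits. We make two changes to the system.

First, add $\Mul_i(b,b)$ and $\Mul_i(bb,bb)\imp\false$. By Lemma~\ref{lem:forced}(1), a disjunct containing $(b,b)$ contains no tuple over $\{a\}$. All such tuples of $\Mul_i$ therefore lie in the other disjunct, and the numbers $2^{2^i}$ are forced as before.

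Second, replace \eqref{c:blank} by the following clauses, where those in the second line also require $\nu<j\le B$:
\begin{align*}
&\Ch(0,4,0,0).\qquad\Ch(4,0,0,0).\qquad\Ch(2,2,0,0)\imp\false.\\
&\Sq(j,q)\imp\Ch(2,2,2j,2q).\qquad\Ch(1,3,j,q)\imp T_0(j,q).\qquad\Ch(3,1,j,q)\imp T_1(j,q).
\end{align*}
In a $2$-CSTP-model, $(0,4,0,0)$ and $(4,0,0,0)$ lie in different disjuncts, by Lemma~\ref{lem:forced}(2). For $q=H+j^2$, the tuple $(2,2,2j,2q)$ shares a disjunct with one of them. Taking midpoints gives $T_0(j,q)$ or $T_1(j,q)$. Choose $c_j$ accordingly. The earlier induction shows that the verifier accepts this guess.

Conversely, take an accepted guess. Use the earlier interpretation, adding the disjunct $(b,b)$ to each $\Mul_i$. Interpret $\Ch$ by $D_0\cup D_1$, where
\[D_0=(e,ev,x,y)\land\bigwedge_{u=0}^J\bigl(e,\,e',\,x,\;x^{2u}\,e^{H-u^2+[c_u\ne0]}\,z\bigr),\]
and $D_1$ is obtained by exchanging the first two components and using $[c_u\ne1]$. Each of $(1,3,j,q)$ and $(2,2,2j,2q)$ belongs to $D_0$ exactly when $T_0(j,q)$ holds. Also, $D_0$ contains $(0,4,0,0)$, but contains neither $(2,2,0,0)$ nor any $(3,1,j,q)$. With the symmetric facts about $D_1$, this verifies the new clauses.
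\end{proof}

\section{Related Work}
\label{sec:rel}

\subsection{Invariants from a Fixed Class}
STPs, CSTPs, least CSTPs, and the counterexample-guided loop are due to Kobayashi et al.~\cite{KSSY}. Our algorithm is their loop, with short counterexamples and an implicit representation of the candidates. They prove that a single quantifier-free STP formula can be solved in PSPACE, but do not bound the number or size of the formulas produced by the loop. Their piecewise CSTPs allow case distinctions over a given set of conditions. In Theorem~\ref{th:union}, only the number of cases is given.

Measuring progress by the dimension of an affine hull goes back to Karr~\cite{Karr}. Lahiri and Qadeer~\cite{LQ} studied the complexity of invariant existence for predicate abstraction. Monniaux~\cite{Mon} placed the steps of a computation on a parabola to prove that the existence of polyhedral invariants is undecidable in the presence of a quadratic guard. Our lower bounds use this idea, together with the usual simulation of Turing machines by Horn clauses~\cite{DEGV}. We need no quadratic guard, because the required squares are forced by closure under CSTPs.

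\subsection{Word Equations}
Makanin~\cite{Mak} proved word equations decidable. Plandowski~\cite{Pla} gave a doubly exponential bound on shortest solutions, which Je\.z~\cite{Jez} reproved by recompression. These bounds depend on the size of the whole system, and so on the number of conjuncts of a CSTP. Word equations with length constraints have recently been reported to be undecidable~\cite{WELC}. Our algorithm uses affine hulls of lengths but never has to solve such constraints without a length bound.

The Appendix adapts several classical ideas. Lemma~\ref{lem:ilp} is a parameterized form of the bound on the exponent of periodicity~\cite{Mak,KP}, and uses the deletion argument of Plandowski and Rytter~\cite{PR}. Lemma~\ref{lem:forms} uses the construction behind the defect theorem~\cite{Lot}. Lemma~\ref{lem:cover} uses Stallings foldings~\cite{Sta}, with a count inspired by the index bound of Gaboriau and Levitt~\cite{GL}. Lemma~\ref{lem:pump} finds the same finite description at two scales, as the doubly exponential bounds do, using Rauzy graphs~\cite{Rau} as the descriptions.

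\section{Conclusions}
\label{sec:conc}
We have determined the complexity of the existence of CSTP-models for CHCs over words, and of its extension to bounded unions. The lower bounds come from CSTPs with very many large conjuncts, and say little about the small invariants found in practice. We leave open the exact complexity for models with a single STP per predicate, and for the set and multiset patterns of~\cite{KSSY}.

\appendix
\section{Proof of Theorem~\ref{th:short}}

Let $\gamma$ be a nonempty $k$-ary CSTP with conjuncts of size at most $L\ge2$. A quantity is \emph{moderate} if it is at most $L^{2^{\poly(k)}}$, for a polynomial that does not depend on $\gamma$. Fix a shortest tuple $w\in\lang(\gamma)$. Rename the variables of different conjuncts apart, and fix $\sigma$ with $\sigma(t)=w$ for every conjunct $t$. The \emph{length} of a variable $z$ is $|\sigma(z)|$.

The \emph{solution words} are the components of $w$ and their reverses. The \emph{sides} are the components of the conjuncts and their reverses. A \emph{block} is the possibly empty string of letters between two consecutive literals of a side, or at either end of it. Fix a reduction of each conjunct. A \emph{stage pattern} is a component of a tuple along this reduction, or the reverse of one. Up to reversal, every move turns a stage pattern $pp'$ into $p'$, where $p$ is a letter or a current stage pattern. We number positions from $0$ and write $y[i,j)$ for a factor of $y$.

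\begin{proposition}
\label{prop:one}
If $\gamma$ has a variable, then some variable has moderate length.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:short} from Proposition~\ref{prop:one}]
Write the bound of the proposition as $L^e$, and put $T_0=1$. Given $T_i$, replace all variables of length at most $T_i$ by their values. The resulting CSTP has conjuncts of size at most $LT_i$. It is contained in $\gamma$ and contains $w$, so $w$ is still a shortest tuple. If a variable remains, choose $z_{i+1}$ with $T_i<|\sigma(z_{i+1})|\le(LT_i)^e$.

Take the forms $f_z$ of Lemma~\ref{lem:coord} for the original conjuncts. By Cramer's rule, every variable whose form lies in the span of $f_{z_1},\ldots,f_{z_{i+1}}$ has length at most $T_{i+1}:=L^{O(k^2)}(LT_i)^e$. The chosen forms are therefore linearly independent, and the process stops within $k+1$ steps. All variables then have moderate length, and so does $w$.
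\end{proof}

We prove the proposition in four steps. Section~\ref{a:runs} bounds periodic factors. Section~\ref{a:anchors} shows that long variables have few beginnings. Section~\ref{a:pump} constructs a shortening map, and Section~\ref{a:final} applies it.

\subsection{Periodic Factors}
\label{a:runs}
Fix $q\ge1$. A \emph{run} of a word is a maximal interval with period $q$, provided that its length is at least $2q$. Two distinct runs overlap in fewer than $q$ positions. So their \emph{middles}, obtained by omitting the first and last $q$ positions, are disjoint. If we delete from a middle some intervals whose lengths are multiples of $q$, the result depends only on the total length deleted.

A run of the value of a literal is a \emph{boundary run} if it touches an end of that value, and is \emph{interior} otherwise. A run of a solution word is \emph{visible} in a side spelling that word if it is not an interior run of a literal occurrence. A visible run meets each literal occurrence either in a boundary run or in fewer than $2q$ positions.

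\begin{lemma}
\label{lem:ilp}
Let $B,C,D,g\ge1$. Suppose that blocks have length at most $C$, and that each run meets at most $D$ literal occurrences of any side. Suppose there is $b\in\mathbb N^g$ such that each boundary run $\beta$ has length within $C$ of $f_\beta(b)$, for a linear form $f_\beta$ with integer coefficients at most $B$. Then every run of a solution word has length at most $(C+q)(2gBD)^{O(g)}$.
\end{lemma}
\begin{proof}
Use the same form for a boundary run and its mirror image. For a visible run $I$ of a side, let $F_I$ be the sum of the $f_\beta$ over the occurrences of boundary runs in $I$. Then $|I|$ is within $\eta=3D(C+q)$ of $F_I(b)$. Hence $b$ lies in the polyhedron defined by
\[v\ge0,\qquad f_\beta(v)\ge-\eta\ \text{ for all }\beta,\qquad |F_I(v)-F_{I'}(v)|\le2\eta\ \text{ whenever }|I|=|I'|.\]
Decompose this pointed polyhedron into vertices and extreme rays. Carath\'eodory's theorem and Cramer's rule give $b=b_0+\sum_{j\le g}\mu_jy_j$ with $\mu_j\ge0$. Here $b_0$ has entries at most $\eta\Delta$, and the $y_j$ are integer vectors of the recession cone with entries at most $\Delta=2\,g!\,(2BD)^g$. In particular, $f_\beta(y_j)\ge0$, and $F_I(y_j)$ depends only on $|I|$.

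Put $\mu=C+gB\eta\Delta+3q$. Suppose that $\mu_j\ge\mu$ and $F_I(y_j)>0$ for some $j$ and $I$. If $f_\beta(y_j)>0$, then
\[|\beta|\ge\mu f_\beta(y_j)-gB\eta\Delta-C\ge3qf_\beta(y_j).\]
So we can delete $qf_\beta(y_j)$ letters from the middle of every boundary run $\beta$. Also delete $qF_{I'}(y_j)$ letters from the middle of every interior run that has the length of a visible run $I'$. There is room for this, since that many letters have been deleted from the middle of $I'$. In every side, each run now loses a number of letters that depends only on its length. All conjuncts thus spell the same shorter tuple, a contradiction.

Consequently $|I|\le\eta+gBD\Delta(\eta+g\mu)$ for every visible run, which is a bound of the required form. Finally, suppose a run has a length $\ell\ge3q$ that no visible run has. Deleting $q$ letters from all interior runs of length $\ell$ again gives a shorter tuple.
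\end{proof}

The next lemma uses solvability to bound $g$, independently of the number of conjuncts.

\begin{lemma}
\label{lem:forms}
The hypotheses of Lemma~\ref{lem:ilp} hold with $g\le5k^2$, $B=L^{O(k)}$, $C=qL^{O(k)}$, and $D=L$.
\end{lemma}
\begin{proof}
Call a literal \emph{periodic} if its value has period $q$; this includes values of length at most $q$. For any other literal $z$, let $\alpha(z)$ be the length of the longest prefix of $\sigma(z)$ with period $q$. The length of a boundary run is the length of a periodic variable or some $\alpha(z)$.

Let $X\subseteq\mathbb N$ contain the lengths of all periodic variables. Let $X^+$ be the set of sums of at most $L$ elements of $X\cup\{1,\ldots,2q\}$, repetitions allowed. A nonperiodic literal $z$ is \emph{known} if $\alpha(z)\in X$ or $\alpha(z)\le2q$. A pattern is \emph{good} if its first nonperiodic literal, if any, is known. For a word $y$, let $\psi(y)$ list from left to right the lengths of its runs, omitting those in $X^+$.

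Suppose $pp'$ is a factor of a side and $p^R,p'$ are good. Consider the runs of $\sigma(p)$, $\sigma(p')$, and $\sigma(pp')$ that touch the border between $p$ and $p'$. Such a run cannot pass through a nonperiodic literal. Splitting it along the symbols of $pp'$ therefore shows that its length is in $X^+$. The other runs of $\sigma(pp')$ are exactly the other runs of the two parts. Hence
\begin{equation}
\label{eq:psi}
\psi(\sigma(pp'))=\psi(\sigma(p))\,\psi(\sigma(p')).
\end{equation}

Start with the set of sequences $\psi(W)$, for the at most $2k$ solution words $W$. Repeatedly discard the empty sequence, and cancel one member from another of which it is a proper prefix or suffix. We end with a set $Y$ of at most $2k$ sequences, none a prefix or suffix of another. The monoid $Y^*$ contains every $\psi(W)$. If it contains $u$ and either $uv$ or $vu$, then it contains $v$. Let $\New(X)$ be the set of first entries of the members of $Y$.

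\emph{Claim: every conjunct that has an unknown literal has an unknown literal $z$ with $\alpha(z)=x-y$, where $x\in X^+\cup\New(X)$ and $y\in X^+$.}

Follow its reduction up to the first stage pattern $p'$ that is not good. There is one, because all literals are stage patterns at the end. By~\eqref{eq:psi} and cancellation, $\psi(\sigma(p))\in Y^*$ for all earlier stage patterns $p$. The same is trivially true of letters. Either $p'$ arises by removing $p$ from $pp'$, with $p^R$ good, or $p'$ is a side, in which case we put $p=\epsilon$. Let $z$ be the first nonperiodic literal of $p'$. Let $I$ be the run of $\sigma(pp')$ that contains the initial run of this occurrence of $z$. Splitting as above gives $|I|-\alpha(z)\in X^+$.

If $|I|\in X^+$, the claim holds. Otherwise, consider the runs preceding $I$. Those ending before the last position of $\sigma(p)$ contribute exactly $\psi(\sigma(p))$. The others meet $z$ in fewer than $q$ positions, so their lengths are in $X^+$. Thus $\psi(\sigma(pp'))$ begins with $\psi(\sigma(p))$ followed by $|I|$. Cancellation in $Y^*$ gives $|I|\in\New(X)$, proving the claim.

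Start with $X$ equal to the set of lengths of periodic variables. In each round, add all nonnegative differences $x-y$ as in the claim. After $2k$ rounds every nonperiodic literal is known. Let $b$ consist of the length vector of $w$ and all members of the sets $\New(X)$, so that $g\le k+4k^2$. By Lemma~\ref{lem:coord}, the initial members of $X$ are integer affine forms in $b$ with coefficients at most $L^{O(k)}$. If the linear coefficients are at most $B\ge2$ and the constant terms at most $qB$, then after one round the same holds with $2LB$ in place of $B$. The bounds follow.
\end{proof}

\begin{corollary}
\label{cor:period}
There is $E_0=L^{O(k^3)}$ such that, for every $q$, each factor of a solution word with period $q$ has length at most $E_0q$.
\end{corollary}

\subsection{Long Variables Have Few Beginnings}
\label{a:anchors}
A \emph{cover} of type $(h,\ell)$ of a set $Z$ of literals is a set of words of length $\ell$, with a chosen occurrence of one of them in $\sigma(z)$, at an offset at most $h$, for every $z\in Z$. We always discard unused words. For even $\lambda\ge12$, a \emph{$\lambda$-cover} is a cover of type $(h,3\rho)$, where
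\[h\ge L,\qquad\tau=\lambda h,\qquad\rho=\lambda^2h.\]
It is \emph{rigid} if, for distinct pairs $(A,i)$ and $(A',i')$ of a word of the cover and an offset, the words read from these offsets differ
\begin{itemize}
\item[(a)] within $\tau/2$ letters when $i,i'\le3h$, and
\item[(b)] within $\rho/2$ letters when $i,i'\le\tau$.
\end{itemize}
The \emph{anchors} are the prefixes of length $\rho$ of the words of the cover. Reading from position $3h$ or $\tau$, respectively, shows that the anchors $P$ of a rigid cover have the following properties.
\begin{itemize}
\item[(R1)] For $|c|\le3h$, the first $\tau/2+3h$ letters of $cP$ determine $c$ and $P$.
\item[(R2)] For $|u|\le\tau$, the first $\rho$ letters of $uP$ determine $u$ and $P$. In particular, distinct occurrences of anchors start more than $\tau$ apart, and no anchor has a period at most $\tau$.
\end{itemize}
A \emph{junction} is a word $ScP$, where $S^R$ and $P$ are anchors and $|c|\le3h$. We call $c$ its \emph{gap}.

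\begin{lemma}
\label{lem:cover}
For every moderate $\Lambda$ there is a moderate $N$ with the following property. If all variables have length at least $N$, then the set of all literals has a rigid $\lambda$-cover with at most $6k^2$ words, $\lambda\ge\Lambda$, and $4\rho\le N$.
\end{lemma}
\begin{proof}
Increase $\Lambda$ so that it is even and exceeds $1296$ and $6E_0$. All our values of $\lambda$ have the form $\Lambda^{4^j}$. Since $3\sqrt\lambda\le\lambda/12$, a cover of type $(h',\ell)$ with $h'\ge L$ and $\ell/h'\ge\lambda/12$ can be truncated to a $\lambda^{1/4}$-cover.

Start with $h=L$ and $\lambda=\Lambda^{4^{8k^2}}$, and put $N=4\rho$. Let $Z$ be the set of first literals of sides. It is covered by the at most $2k$ factors $W[L,L+3\rho)$ of solution words. We apply two kinds of steps, each followed by truncation. Each replaces $\lambda$ by $\lambda^{1/4}$ and decreases $\rho$.

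\smallskip\noindent\emph{Merging, when the cover is not rigid.}
Suppose (a) fails. Then $A\ne A'$, since otherwise a factor of length $\tau/2$ would have a period at most $3h$, contrary to Corollary~\ref{cor:period}. Replace $A,A'$ by their common factor of length $\tau/2$, and truncate the other words. This gives a cover of type $(4h,\tau/2)$ with fewer words. If (b) fails, the same argument gives a cover of type $(2\tau,\rho/2)$ with fewer words.

\smallskip\noindent\emph{Extending, when the cover is rigid.}
We add at most $2k$ words and cover one more literal of every conjunct that still has an uncovered one.

Now call a pattern \emph{good} if its first literal, if any, is in $Z$. Suppose $p$ has a literal and $p,p^R$ are good. Let $\core(p)$ be the factor of $\sigma(p)$ that begins with the chosen anchor $P(p)$ of its first literal and ends with the chosen reversed anchor $S(p)$ of its last literal. By (R1), sides spelling the same solution word have the same core.

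Represent a word by the path whose vertices and edges are labelled by its successive factors of lengths $\rho$ and $\rho+1$. Take a vertex for each of the $\nu$ anchors, and $\nu$ further vertices for their reverses. For each of the at most $2k$ cores of sides $p$, attach its path from $P(p)$ to $S(p)$. For each junction $ScP$ over the letters occurring in $w$, attach its path from $S$ to $P$. Let $J$ be the number of these junctions. The number of edges minus the number of vertices is at most $2k+J-2\nu$.

Fold this graph: as long as two equally labelled edges share their source or their target, identify them. A fold removes one edge and at most one vertex, so the bound persists. Only the images of the $\nu$ anchor vertices can have no outgoing edge. Hence, in the folded graph,
\[\sum_v\max(\mathrm{outdeg}(v)-1,0)\le2k+J-\nu.\]
Consider the pairs $(S,u)$ with $|u|\le\tau$ such that a walk from the vertex $S$ spells $Su$. They form a forest with $\nu$ roots. By the mirror image of (R2), distinct pairs end at vertices with distinct labels. So at most $2k+J$ pairs have $|u|=\tau$. The junctions supply $J$ distinct such pairs, by (R1). Call the remaining ones \emph{new}. There are at most $2k$ new pairs.

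Follow the reduction of a conjunct with an uncovered literal. As long as all stage patterns are good, the core of each stage pattern $p$ with a literal is spelled by a walk from $P(p)$ to $S(p)$. This holds for sides. For a move from $pp'$ to $p'$, there is something to prove only if both parts have literals. Then $\core(pp')=\core(p)\,c\,\core(p')$ with $|c|\le L+2h\le3h$. Since the graph is folded, the walk for $pp'$ follows the walk for $p$ and then the junction path from $S(p)$ to $P(p')$. Its remainder is the walk for $p'$. For $(p')^R$, argue backwards from the end of the walk for $(pp')^R$.

Let $p'$ be the first stage pattern that is not good. It arises from some $pp'$ in which $p$ has a literal, and its first literal $z$ is uncovered. After reaching $S(p)$, the walk for $pp'$ reads the first $\tau$ letters $u$ of a word $c\,\sigma(z)$ with $|c|\le L+h\le2h$. If $(S(p),u)$ is new, then $u[3h,3h+\tau/2)$ occurs in $\sigma(z)$ at offset $3h-|c|$. Otherwise, $u$ is a prefix of some $c'P$ with $|c'|\le3h$, and $P[3h,3h+\tau/2)$ occurs in $\sigma(z)$ at offset $3h+|c'|-|c|$. Thus the factors $[3h,3h+\tau/2)$ of the old words and of the words $u$ in new pairs form a cover of type $(6h,\tau/2)$ of the enlarged set $Z$.

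\smallskip
Each conjunct has at most $2k$ literals, so there are at most $2k$ extensions. At most $2k+4k^2\le6k^2$ words are ever added, which also bounds the number of merges. The process therefore ends within $8k^2$ steps, with $\lambda\ge\Lambda$.
\end{proof}

\subsection{A Shortening Map}
\label{a:pump}
The following lemma does not refer to $\gamma$.

\begin{lemma}
\label{lem:pump}
For integers $m\ge1$ and $E\ge2$, there is $G=2^{2^{\poly(m,\log E)}}$ such that the following holds for every integer $C\ge1$. Call a word \emph{tame} if each of its factors with a period $q\le GC$ has length at most $E(C+q)$. Let $\mathcal J$ be a set of at most $m$ triples $(S,c,P)$, closed under $(S,c,P)\mapsto(P^R,c^R,S^R)$, with $|c|\le C$, $|S|,|P|\ge GC$, and $ScP$ tame. Then there are $r\le GC$ and a map $F$ from words of length at least $r$ to words such that:
\begin{enumerate}
\item $F(y^R)=F(y)^R$;
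\item $F(ycy')=F(y)\,c\,F(y')$ if $(S,c,P)\in\mathcal J$, $y$ ends with the last $r$ letters of $S$, and $y'$ begins with the first $r$ letters of $P$;
\item $|F(y)|<|y|$ if $y$ is tame.
\end{enumerate}
\end{lemma}
\begin{proof}
We consider even $r$ with $2EC\le r\le GC$, and fix $G$ below. In a tame word,
\begin{equation}
\label{eq:apart}
\text{two occurrences of a word of length at least $r$ start at least $r/(2E)$ apart.}
\end{equation}
Indeed, a distance $q\le r$ gives $r\le E(C+q)\le r/2+Eq$.

\smallskip\noindent\emph{Graphs.}
Write $S_r$ for the last $r$ letters of $S$, and $P_r$ for the first $r$ letters of $P$. The vertices of $\Gamma_r$ are the distinct factors of length $r$ of the words $S_rcP_r$. Its edges are their factors of length $r+1$, each leading from its prefix to its suffix. Each triple gives a walk of at most $2r$ edges, and these walks cover $\Gamma_r$. Label each edge by its middle letter. The walk of $(S,c,P)$ then has the label $S_{r/2}cP_{r/2}$.

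Let $v_r$ and $e_r$ count vertices and edges. We have $v_r\le m(2r+1)$. Extending edges by a letter on the right shows that $e_r\le v_{r+2}$. For even $R$, the sum of $e_r-v_r$ over the even $r\in[R,2R)$ is therefore at most $m(4R+1)$. So some such $r$ satisfies $e_r-v_r\le9m$. Call such an $r$ \emph{thin}.

A \emph{node} is an endpoint of one of the walks, or a vertex whose indegree or outdegree exceeds one. At most $m$ vertices have outdegree zero, and at most $m$ have indegree zero. For thin $r$, there are thus at most $22m$ nodes. They divide $\Gamma_r$ into at most $31m$ paths, called \emph{segments}. Each walk is a sequence of segments, and reversal permutes the segments. Number the segments. The \emph{shape} of $r$ records their number, the sequence for each triple, the reversal permutation, and the parity of the length of each segment.

\smallskip\noindent\emph{There are few shapes.}
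Consider the walk of a word $y=S_rcP_r$. Split its sequence of segments into eight groups, so that the starting positions within a group differ by at most $r/4$. A group whose starting nodes are distinct has $O(m)$ segments. In any other group, take the first repetition of a starting node, at positions $i$ and $i+q$. Let $\beta$ be the sequence of $O(m)$ segments between them. Let $y[i,b)$ be the longest factor starting at $i$ with period $q$, so that $b\ge i+q+r$. Up to position $b-r$ the walk repeats $\beta$. By~\eqref{eq:apart}, it does so at most $E$ times within the group.

The starting nodes of the group at positions after $b-r$ are distinct. Indeed, two equal ones at a distance $q'\le r/4$ would both contain position $b$, and would give
\[y[b]=y[b-q']=y[b-q'-q]=y[b-q],\]
contrary to the choice of $b$. So every group has the form $\alpha\beta^e\alpha'$, where $e\le E$ and $\alpha,\beta,\alpha'$ have $O(m)$ segments. The number of shapes is at most some $\Theta=(2mE)^{O(m^2)}$, which does not depend on $G$ or $C$.

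Put $R_i=2EC(10mE)^i$ and $G=4E(10mE)^\Theta$. Choose a thin number in $[R_i,2R_i)$ for each $0\le i\le\Theta$. Two of them, $s<r$, have the same shape, and $r>5mEs$.

\smallskip\noindent\emph{The map.}
We transfer the labels of $\Gamma_s$ to $\Gamma_r$. Write the label of a segment of $\Gamma_s$ as $uxv$, with $|u|=|v|$ and $|x|\le1$. On the corresponding segment of $\Gamma_r$, put $u$ on the first edge, $x$ on the middle edge, and $v$ on the last edge. By parity, the middle edge exists if $x\ne\epsilon$. A segment with a single edge receives all of $uxv$. Every other word of length $r+1$ receives $\epsilon$. Let $\phi(y)$ concatenate the new labels of the successive factors of length $r+1$ of $y$, and define
\[F(y)=(\text{first $s/2$ letters of }y)\;\phi(y)\;(\text{last $s/2$ letters of }y).\]
The construction is symmetric under reversal, which gives (1). Equality of shapes gives $\phi(S_rcP_r)=S_{s/2}cP_{s/2}$. In the situation of (2) we have $\phi(ycy')=\phi(y)\phi(S_rcP_r)\phi(y')$, and (2) follows. The new labels have total length $e_s\le2ms$. By~\eqref{eq:apart}, each edge occurs at most $2E|y|/r$ times in a tame word $y$. Hence
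\[|F(y)|\le s+4mEs|y|/r\le5mEs|y|/r<|y|.\qedhere\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}
\label{a:final}
Let $E\ge2$ be an integer bounding the factor $(2gBD)^{O(g)}$ of Lemma~\ref{lem:ilp} for $g=6k^2$, $B=1$, and $D=2$. Let $m=360k^4$, and take $G$ from Lemma~\ref{lem:pump}. Then $G\le2^{2^{\poly(k)}}$ is moderate. Take $N$ from Lemma~\ref{lem:cover} for $\Lambda=3G+3$. We assume that all variables have length at least $N$, and construct a tuple of $\gamma$ shorter than $w$.

Take the rigid cover given by Lemma~\ref{lem:cover}, and put $C=3h$. Then $\tau-C\ge GC$. Replace each variable $z$ by $\alpha z\beta$, with $|\alpha|,|\beta|\le h$, and trim its value accordingly, so that the value of every literal begins with a word of the cover. This only shrinks the CSTP, so $w$ remains a shortest tuple. Blocks now have length at most $C$. The core of a side is its value without the first and last blocks. By (R1), these blocks and the core depend only on the solution word. A solution word of length at most $L$ has no literal in any of its sides, and we leave it unchanged.

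\smallskip\noindent\emph{The solution words are tame.}
Let $q\le GC$. By (R2), no anchor has period $q$. So a run meets at most two literal occurrences, and the length of a boundary run is determined by an anchor. Apply Lemma~\ref{lem:ilp}, with $b$ listing these at most $6k^2$ lengths. It gives the bound $E(C+q)$.

\smallskip\noindent\emph{Only a few junctions cross the ends of literals.}
By (R2) and its mirror image, the gaps of two distinct occurrences of junctions are more than $\tau-C$ apart. Each block between two literals of a side is the gap of an occurrence of a junction. Call that occurrence \emph{explicit} for the side. Call a junction \emph{crossing} if, in the core of some side, it has an occurrence that is neither explicit nor contained in one literal occurrence. The set $\mathcal J$ of crossing junctions is closed under reversal. We show that $|\mathcal J|\le m$.

Take such an occurrence of $ScP$. Its gap is more than $\tau-C$ away from all explicit gaps and from the ends of the core. So the gap lies inside a literal occurrence, at more than that distance from both ends. Up to reversal, $S$ extends beyond the left end. Then $P$ starts in this literal at an offset between $\tau-C$ and $2\rho$, and lies inside its cover word $A$. By the mirror image of (R1), the $\tau-C$ letters preceding $P$ determine $S$ and $c$.

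Fix $A$ and $P$, and let $q>\tau$ be the least period of $P$. Recall the theorem of Fine and Wilf~\cite{Lot}: a word with periods $q,q'$ and length at least $q+q'$ has period $\gcd(q,q')$. It implies that consecutive occurrences of $P$ at a distance at most $\rho/2$ are at distance exactly $q$. The later one is then preceded by $P[0,q)$. Among the occurrences starting before $2\rho$, at most four are not of this kind. So the preceding $\tau-C$ letters have at most five values, and $|\mathcal J|\le2\cdot5\cdot(6k^2)^2=m$.

\smallskip\noindent\emph{Shortening.}
Take $r$ and $F$ from Lemma~\ref{lem:pump} for $\mathcal J$. Let $y$ be the core of a side or the value of a literal. Write $y=y_0c_1y_1\cdots c_jy_j$, where the $c_i$ are the gaps of all occurrences in $y$ of junctions outside $\mathcal J$. Each piece $y_i$ is tame and has length at least $\tau-C\ge r$. Define
\[\Psi(y)=F(y_0)\,c_1\,F(y_1)\cdots c_j\,F(y_j).\]
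Then $\Psi$ commutes with reversal, and $|\Psi(y)|<|y|$.

Consider the core $\sigma(z_0)\,d_1\,\sigma(z_1)\cdots d_l\,\sigma(z_l)$ of a side, where the $z_i$ are literals and the $d_i$ are blocks. Every occurrence of a junction outside $\mathcal J$ is explicit or lies within one $\sigma(z_i)$. Each piece of the core is therefore a concatenation of pieces of the $\sigma(z_i)$, separated by blocks whose junctions belong to $\mathcal J$. Repeated use of Lemma~\ref{lem:pump}(2) gives
\[\Psi\bigl(\sigma(z_0)\,d_1\cdots d_l\,\sigma(z_l)\bigr)=\Psi(\sigma(z_0))\,d_1\cdots d_l\,\Psi(\sigma(z_l)).\]
The left-hand side depends only on the solution word. Under the substitution $z\mapsto\Psi(\sigma(z))$, all conjuncts thus spell one and the same tuple, and it is shorter than $w$. This contradiction proves the proposition.\qed

\end{document}
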